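# A SHORT PROOF OF THE OPTIMALITY GAP RATES FOR ONLINE DECISION MAKING WITH COVARIATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Luo, Liang, and Hong (2024) give rates of convergence for the optimality gap when the solution of a strongly convex problem is predicted from its covariates. Their main result, on kernel ridge regression, rests on a multivariate sampling inequality. We replace that inequality by a short argument that uses one design point and one line segment. A second short argument reaches the stated range of kernel smoothness, which the sampling inequality does not cover. The rate then holds at every interior covariate, and also on the boundary under the Sobolev regularity that the original proof uses implicitly. Counterexamples show that the printed statement needs smoothness in the covariates and that, even then, it can fail at a boundary point.

## 1 INTRODUCTION

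When a decision must be made as soon as its covariates are revealed, there is rarely time to optimize a simulation model. Hong and Jiang (2019) suggest running the experiments in advance and keeping only a fitted model for online use. Following this idea, Luo et al. (2024) solve a strongly convex problem at $n$ grid points and predict its solution elsewhere by nearest neighbor (NN), $k$ nearest neighbors (KNN) or kernel ridge regression (KRR). With $d_\theta$ decision variables and $d$ covariates, they state optimality gaps of orders $d_\theta^2n^{-2/d}$, $k^2d_\theta^2n^{-2/d}$ and $d_\theta^2n^{-2\nu/d}$, respectively. Here $\nu\le q-1$ is the smoothness of the kernel and $q$ is that of the objective. Lin et al. (2025) allow inexact offline solutions, assume joint smoothness in decisions and covariates, and note that the dependence on $d_\theta$ is linear.

The difficulty lies in the KRR error bound, for which there are two standard approaches. The first, on which Luo et al. (2024) rely, uses sampling inequalities (Narcowich et al. 2005; Wendland and Rieger 2005). These combine polynomial approximation in fractional Sobolev spaces with stable reproduction of multivariate polynomials from the design points. The second estimates the worst-case error by a Fourier integral (Wu and Schaback 1993) and needs the same polynomial reproduction. Both require a target with $\nu+d/2$ square-integrable derivatives, which $\nu\le q-1$ does not provide.

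For rougher targets, the uniform bounds of Narcowich et al. (2006) lose $d/2$ orders. Stability in the uniform norm is known for kernels of integer Sobolev order on the infinite lattice (Bejancu 2020) and on an interval (Ehring et al. 2025). Neither result covers a bounded multivariate domain.

In this paper we dispense with multivariate polynomial reproduction. We take a point where the error is largest and extrapolate to it along a segment through a single design point. The other nodes on the segment need not be design points, because their weights are small enough to be absorbed. This proves the whole estimate that Luo et al. (2024) cite (Lemma 2). We then treat the rougher targets by one orthogonal projection (Lemma 3).

Several ingredients are borrowed. Following a ray from a maximum point is the norming-set device for polynomials (Wendland 2004, Chapter 3), which we apply to the error itself. The Fourier estimate is in the manner of Wu and Schaback (1993), and the absorption step is familiar from Landau–Kolmogorov inequalities. The factorization in Lemma 3 comes from Madych and Nelson (1990) and Bejancu (2020). Bejancu (1999) studied interior accuracy on finite grids earlier.

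Section 2 recalls the problem and the predictors, and Section 3 contains the complete proof. Section 4, on which that proof does not depend, shows why the printed statement has to be qualified. Section 5 concludes.

## 2 PROBLEM SETTINGS AND ALGORITHMS

For covariates $x\in\mathscr X\subset\mathbb R^d$ and a convex decision set $\Theta\subset\mathbb R^{d_\theta}$, let
$$\theta^*(x)=\arg\min_{\theta\in\Theta}f(\theta,x).$$
The solution is known at distinct design points $x_1,\dots,x_n\in\mathscr X$. A predictor $\hat\theta^*$ built from these values has optimality gap
$$\Delta(x)=f(\hat\theta^*(x),x)-f(\theta^*(x),x).$$

### 2.1 K Nearest Neighbors and Nearest Neighbor

The KNN predictor averages $\theta^*$ over the $k$ design points closest to $x$. The choice $k=1$ gives the NN predictor.

### 2.2 Kernel Ridge Regression

Put $\tau=\nu+d/2$. The Matérn kernel with parameters $\nu,\rho>0$ is
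$$\Phi(y)=\int_{\mathbb R^d}e^{\mathrm i\omega\cdot y}f_\Phi(\omega)\,d\omega,\qquad f_\Phi(\omega)\propto(4\nu\rho^2+\|\omega\|^2)^{-\tau},\qquad\Phi(0)=1.$$
Let $K=(\Phi(x_j-x_l))_{jl}$ and $\mathbf k(x)=(\Phi(x-x_j))_j$. For $\lambda\ge0$, the KRR fit of a scalar function $g$ is
$$\hat g(x)=\sum_ju_j(x)g(x_j),\qquad u(x)=(K+\lambda I)^{-1}\mathbf k(x).$$
The KRR predictor fits each coordinate of $\theta^*$ in this way.

The reproducing kernel Hilbert space $H$ of $\Phi$ consists of the real functions
$$s(y)=\int e^{\mathrm i\omega\cdot y}\psi(\omega)f_\Phi(\omega)\,d\omega\quad\text{with}\quad\|s\|_H^2=\int|\psi|^2f_\Phi<\infty.\tag{1}$$
Thus $\langle s,\Phi(\cdot-y)\rangle_H=s(y)$, and $H$ is the Sobolev space $H^\tau(\mathbb R^d)$ with an equivalent norm.

## 3 RATE OF CONVERGENCE OF OPTIMALITY GAP

We work under the following conditions.

**Condition 1** The set $\mathscr X$ is compact and convex, with nonempty interior.

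**Condition 2** Each $f(\cdot,x)$ is strongly convex. For some integer $q\ge2$, the gradient $\nabla_\theta f$ is $C^{q-1}$ in $(\theta,x)$ on a neighborhood of $\Theta\times\mathscr X$.

**Condition 3** Each $\theta^*(x)$ is interior to $\Theta$, so that $\nabla_\theta f(\theta^*(x),x)=0$.

**Condition 4** The kernel satisfies $0<\nu\le q-1$.

These are the conditions of Luo et al. (2024), with two implicit assumptions written out. Their grid estimate needs a nonempty interior, and their use of the implicit function theorem needs smoothness in $x$.

**Lemma 1.** *Under Conditions 1–3, $\theta^*$ extends to a compactly supported $C^{q-1}$ function on $\mathbb R^d$. Moreover, there are a convex neighborhood $\Theta_0\subset\Theta$ of $\theta^*(\mathscr X)$ and a constant $M$ such that*
$$\Delta(x)\le Md_\theta\max_i|\hat\theta_i^*(x)-\theta_i^*(x)|^2\quad\text{whenever }\hat\theta^*(x)\in\Theta_0.\tag{2}$$

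*Proof.* Strong convexity makes $\nabla^2_\theta f$ invertible. The implicit function theorem therefore gives a $C^{q-1}$ solution of $\nabla_\theta f=0$ near each point $(\theta^*(x),x)$. On $\mathscr X$ these solutions equal $\theta^*$ by convexity, and a partition of unity joins them. Take $\Theta_0$ compact, and let $M$ bound $\|\nabla_\theta^2f\|$ on $\Theta_0\times\mathscr X$. Taylor's formula and Condition 3 give (2). □

**Definition 1** The fill distance is $h=\max_{x\in\mathscr X}\min_j\|x-x_j\|$. A uniform grid design of spacing $\delta\le1$ is $\mathscr X\cap(b+\delta A\mathbb Z^d)$, where $A$ is a fixed invertible matrix and the offset $b$ is arbitrary.

Fix a closed ball in $\mathscr X$ with center $x_0$ and radius $r_0$, and let $D$ be the diameter of $\mathscr X$. For $x\in\mathscr X$ and $0<\beta\le1$, the set
$$G(x,\beta)=\{x+\beta(z-x):\|z-x_0\|\le r_0\}$$
is a ball of radius $\beta r_0$ that lies in $\mathscr X$ and within $\beta D$ of $x$. It contains a grid point once $\beta$ is a large enough multiple of $\delta$. Since also $n=O(\delta^{-d})$, a uniform grid design has $h=O(\delta)$ and $\delta=O(n^{-1/d})$.

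The theorems below concern such designs. We write $C$ for constants that do not depend on the design, $k$ or $\lambda$. The objective enters the constants only through $M$ and the largest norm of a coordinate of $\theta^*$.

**Theorem 1** Under Conditions 1–3, the NN predictor has $\Delta(x)=O(d_\theta n^{-2/d})$, uniformly on $\mathscr X$.

*Proof.* Each $\theta_i^*$ is Lipschitz by Lemma 1, and the nearest design point is within $h$ of $x$. Apply (2). □

**Theorem 2** Under Conditions 1–3, the KNN predictor has $\Delta(x)=O(d_\theta k^{2/d}n^{-2/d})$, uniformly on $\mathscr X$.

*Proof.* Let $\beta=k^{1/d}h/r_0$. If $\beta\le1$, the balls of radius $h$ about the design points cover $G(x,\beta)$, so by volume at least $k$ of them meet it. Hence the $k$ nearest neighbors lie within $\beta D+h\le Ck^{1/d}h$ of $x$. This bound is trivial if $\beta>1$. The prediction lies in the convex set $\Theta_0$, so the Lipschitz property and (2) apply. □

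For KRR we need two lemmas. The first replaces the sampling inequality.

**Lemma 2.** *Under Condition 1, for any design with $h$ small enough, any $\lambda\ge0$ and any $g\in H$,*
$$\max_{\mathscr X}|g-\hat g|\le(4\sqrt\lambda+Ch^\nu)\|g\|_H.$$

*Proof.* Let $s=g-\hat g$, and write $\hat g=\sum_j\alpha_j\Phi(\cdot-x_j)$ with $(K+\lambda I)\alpha=(g(x_j))_j$. Then $s(x_j)=\lambda\alpha_j$, so $\langle s,\hat g\rangle_H=\lambda\|\alpha\|^2$ and $\|g\|_H^2\ge\|s\|_H^2+2\lambda\|\alpha\|^2$. This gives the standard bounds
$$\|s\|_H\le\|g\|_H,\qquad|s(x_j)|\le\sqrt\lambda\,\|g\|_H.\tag{3}$$

Let $m=\lceil\nu\rceil$ and $(t_0,t_1,\dots,t_m)=(\varepsilon,1,\dots,m)$. Let $a_l$ be the Lagrange weights for which $P(0)=\sum_la_lP(t_l)$ for all univariate polynomials of degree at most $m$. As $\varepsilon\to0$, they tend to $(1,0,\dots,0)$. Fix $\varepsilon\in(0,1)$ with $|a_0|\le2$ and $\sum_{l\ge1}|a_l|\le1/2$.

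By Taylor's formula, $|1-\sum_la_le^{\mathrm it_l\zeta}|\le C\min(1,|\zeta|)^{m+1}$ for real $\zeta$. Hence (1) and the Cauchy–Schwarz inequality give, for all $x,v\in\mathbb R^d$,
$$\Big|s(x)-\sum_la_ls(x+t_lv)\Big|^2\le C\|s\|_H^2\int\frac{\min(1,\|v\|\|\omega\|)^{2m+2}}{\|\omega\|^{2\nu+d}}\,d\omega\le C\|s\|_H^2\|v\|^{2\nu}.\tag{4}$$
The last step is a rescaling of $\omega$, and the integral converges because $0<\nu<m+1$.

Now let $x$ maximize $|s|$ on $\mathscr X$, and suppose that $\beta=h/r_0\le\varepsilon/m$. The ball $G(x,\beta)$ has radius $h$, so it contains a design point $x_j=x+\beta(z-x)$ with $z\in\mathscr X$. Take $v=\beta(z-x)/\varepsilon$. Then $\|v\|\le Ch$ and $x+t_0v=x_j$, and every $x+t_lv$ lies on the segment $[x,z]\subset\mathscr X$. By (4),
$$|s(x)|\le2|s(x_j)|+\tfrac12|s(x)|+Ch^\nu\|s\|_H.$$
Move the middle term to the left and use (3). □

The second lemma is needed only for targets outside $H$, which the original proof does not reach.

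**Lemma 3.** *Under Condition 1, fix an interior point $x$ of $\mathscr X$. For uniform grid designs and $0\le\lambda\le h^{2\nu}$,*
$$\sum_j|u_j(x)|\,\|x_j-x\|^\nu\le C\delta^\nu,$$
*where $C$ depends on $x$ only through its distance to the boundary.*

*Proof.* Label the design points as $b+\delta Aj$, $j\in J\subset\mathbb Z^d$, so that $x=b+\delta At$ with $t\in[0,1)^d$. Put $\langle j\rangle=1+\|j\|$. Then $\langle j\rangle\le C/\delta$ on $J$ and, since $x$ is interior, $\langle j\rangle\ge1/(C\delta)$ off $J$. It suffices to bound $\sum_J\langle j\rangle^\nu|u_j|$.

Let $p(\xi)=(4\nu\rho^2\delta^2+\|A^{-\mathrm T}\xi\|^2)^\tau$. A change of variables gives $\Phi(\delta Ay)=c\,\delta^{2\nu}\int e^{\mathrm iy\cdot\xi}p(\xi)^{-1}d\xi$ for a constant $c>0$. Define the smooth periodic functions
$$U=\sum_{j\in J}u_je^{\mathrm ij\cdot\xi},\qquad S=\frac{\lambda}{(2\pi)^dc\,\delta^{2\nu}}+\sum_{l\in\mathbb Z^d}\frac1{p(\xi+2\pi l)},\qquad V=\frac1S\sum_{l\in\mathbb Z^d}\frac{e^{\mathrm it\cdot(\xi+2\pi l)}}{p(\xi+2\pi l)},$$
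and let $v_j$ be the Fourier coefficients of $V$. The first term of $S$ is bounded because $h\le C\delta$. Thus $1/C\le S\le C\delta^{-2\tau}$.

With $Q=[-\pi,\pi]^d$, the system $(K+\lambda I)u=\mathbf k(x)$ says that $\int_Q(U-V)e^{-\mathrm ij\cdot\xi}S\,d\xi=0$ for $j\in J$. So $U$ is the best approximation to $V$ in $L^2(Q,S\,d\xi)$ with frequencies in $J$. Comparing it with $\sum_Jv_je^{\mathrm ij\cdot\xi}$ gives
$$\sum_{j\in J}|u_j-v_j|^2\le C\delta^{-2\tau}\sum_{j\notin J}|v_j|^2.\tag{5}$$

On $Q$, separate the terms with $l=0$ to write $V=(e^{\mathrm it\cdot\xi}+pT_0)/(1+pS_0)$. Here $S_0\ge0$, and because $2\tau>d$, the functions $S_0,T_0$ and each of their derivatives are bounded uniformly in $\delta,t,\lambda$. The function $p$ is homogeneous of degree $2\tau$ in $(\delta,\xi)$ and smooth away from the origin. Its derivatives of order $m$ on $Q$ are therefore $O(\delta^{-(m-2\tau)_+})$. The product and quotient rules give the same bound for $V$, since $m\mapsto(m-2\tau)_+$ is superadditive. By Parseval's identity,
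$$\sum_{j\in\mathbb Z^d}\langle j\rangle^{2m}|v_j|^2\le C_m\,\delta^{-2(m-2\tau)_+},\qquad m=0,1,2,\dots$$

Taking $m=\lfloor2\tau\rfloor>\nu+d/2$ and using Cauchy–Schwarz gives $\sum\langle j\rangle^\nu|v_j|\le C$. Taking $m=\lceil2\tau\rceil$ gives $\sum_{j\notin J}|v_j|^2\le C\delta^{4\tau}$, so the left side of (5) is at most $C\delta^{2\tau}$. As $\sum_J\langle j\rangle^{2\nu}\le C\delta^{-2\tau}$, Cauchy–Schwarz gives $\sum_J\langle j\rangle^\nu|u_j-v_j|\le C$. The triangle inequality finishes the proof. □

**Theorem 3** Under Conditions 1–4 and for $0\le\lambda\le h^{2\nu}$, the KRR predictor has $\Delta(x)=O(d_\theta n^{-2\nu/d})$

(a) at every interior point $x$ of $\mathscr X$;

(b) uniformly on all of $\mathscr X$ if each $\theta_i^*$ extends to a function in $H$, as it does when $q-1\ge\nu+d/2$.

*Proof.* It suffices to show that $|\hat g(x)-g(x)|\le C\delta^\nu$ for each $g=\theta_i^*$. The prediction then lies in $\Theta_0$ for large $n$, and (2) applies. In case (b) the bound is Lemma 2.

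In case (a), let $P$ be the Taylor polynomial of $g$ at $x$ of degree $q-2$, multiplied by a smooth compactly supported function equal to $1$ on $\mathscr X$. Then $P\in H$, and $|g(y)-P(y)|\le C\|y-x\|^{q-1}\le C\|y-x\|^\nu$ on $\mathscr X$. By Lemmas 2 and 3,
$$|\hat g(x)-g(x)|\le|\hat P(x)-P(x)|+C\sum_j|u_j(x)|\,\|x_j-x\|^\nu\le C\delta^\nu.\qquad\square$$

**Remark 1** Since $d_\theta\le d_\theta^2$ and $k^{2/d}\le k^2$, these bounds imply the orders stated by Luo et al. (2024). Part (b) is what their KRR argument establishes, and it needs only Lemmas 1 and 2. Its proof works for any design with $h=O(n^{-1/d})$ and any kernel with $f_\Phi\asymp(1+\|\omega\|^2)^{-\tau}$.

## 4 COUNTEREXAMPLES

### 4.1 Smoothness in the Covariates

Let $\mathscr X=[0,1]$ and $\Theta=\mathbb R$, and use grids of rational points. Let $f(\theta,x)=(\theta-g(x))^2$, where $g$ is the indicator of one irrational point. The objective is smooth and strongly convex in $\theta$. Yet all three predictors vanish, and the gap at that point is always $1$. So smoothness in $\theta$ alone gives no convergence.

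### 4.2 Boundary Covariates

Theorem 3(a) cannot be extended to all of $\mathscr X$.

**Theorem 4** Let $q\ge2$, $d=2q+11$, $\lambda=0$ and $\Phi(y)=e^{-\|y\|}$, so that $\nu=1/2$. There are a polytope $\mathscr X$ with vertex $0$, uniform grid designs with $\delta\to0$, and a jointly $C^q$ objective for which Conditions 1–4 hold and the KRR gap $\Delta(0)$ is unbounded.

The example is suggested by the failure of higher-order maximum principles at conical points (Maz'ya and Rossmann 1992). Steps 1 and 2 use the compactness method of Avellaneda and Lin (1987).

Here $\tau=q+6$ is an integer, and $\Phi$ is a multiple of the fundamental solution of $L=(1-\nabla^2)^\tau$. We use the following classical facts. Solutions of $Ls=0$ or $(\nabla^2)^\tau s=0$ are analytic, and their derivatives on compact subsets are bounded by constants times $\sup|s|$. Also, an $H^\tau$ solution of $(-\nabla^2)^\tau s=\varphi\in L^2$ on a half-ball, with zero Dirichlet data on the flat side, satisfies $\|s\|_{H^{2\tau}}\le C(\|s\|_{H^\tau}+\|\varphi\|_{L^2})$, where the left norm is taken on a smaller concentric half-ball (Agmon 1965).

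*Proof.* Write $y=(y',y_d)$, $B_r=\{\|y\|<r\}$ and $\Gamma_N=\{N\|y'\|_\infty\le y_d\}$. "Odd" means odd in $y_1$. For compact $E$, let $\Pi_E$ be the orthogonal projection in $H$ onto the closed span of $\{\Phi(\cdot-y):y\in E\}$. Then $(1-\Pi_E)g$ vanishes on $E$, and $L\Pi_Eg$ is supported in $E$. For finite $E$, $\Pi_Eg$ is the KRR fit. Note that $\sup|g|\le\|g\|_H$. We begin with two observations.

*Compactness.* Call $s\in H^\tau_{\rm loc}(B_1)$ an $(\varepsilon,Y,\varphi)$-solution if it vanishes on the finite set $Y\subset B_1$ and $(\varepsilon^2-\nabla^2)^\tau s-\varphi$ is a combination of point masses on $Y$. Suppose that $|s|\le2$, $|\varphi|\le1$ and $0\le\varepsilon\le1$. For a smooth cutoff $\chi$, put $m_l=\|\chi^lD^ls\|_{L^2}$, where $D^ls$ collects the derivatives of order $l$.

Testing the equation against $\chi^{2\tau}s$ removes the point masses and gives $m_\tau^2\le C(1+\sum_{l<\tau}m_l^2)$. Integration by parts gives $m_l^2\le Cm_{l-1}(m_l+m_{l+1})$ for $0<l<\tau$. By Young's inequality, $m_\tau\le C$. Hence any sequence of such solutions has a subsequence that converges weakly in $H^\tau_{\rm loc}$ and locally uniformly.

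*Removability.* An odd distribution in $H^{-\tau}_{\rm loc}$ supported on the $y_d$-axis is zero. Indeed, after multiplication by an even cutoff, its Fourier transform is an odd polynomial in $\omega'$ for each $\omega_d$. Since $2\tau=d+1$, no nonconstant polynomial is square-integrable against $(1+\|\omega\|^2)^{-\tau}d\omega'$.

*Step 1: a lower bound near a thin cone.* We claim that there are $\gamma\in(0,1/2]$ and $N_0$ with the following property. Let $s$ be an odd $(\varepsilon,Y,0)$-solution with $\varepsilon\le1/N_0$, $Y\subset\Gamma_{N_0}$ and $|s-y_1|\le\gamma/2$ on $B_1$. Then $|s-cy_1|\le c\gamma^2/2$ on $B_\gamma$ for some $c\ge\gamma$.

To see this, take a limit $s_\infty$ of violating functions as $N_0\to\infty$. It is odd and polyharmonic off the axis, hence on $B_1$ by removability. Apply the interior estimates to $s_\infty-y_1$. With $c=\partial_1s_\infty(0)$, they give $|c-1|\le C_0\gamma$ and $|s_\infty-cy_1|\le C_0\gamma^3$ on $B_\gamma$, where $C_0$ depends only on $d$. If $\gamma$ was chosen with $C_0\gamma\le1/8$, this contradicts uniform convergence on $B_\gamma$.

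Now let $r\le\min(1/N_0,1/4)$. Suppose that $s$ is odd, $s(r\,\cdot)$ is an $(r,Y,0)$-solution with $Y\subset\Gamma_{N_0}$, and $|s-y_1|\le\gamma r/2$ on $B_r$. Rescaling and iterating the claim gives numbers $c_l\ge\gamma^l$ with $|s-c_ly_1|\le c_l\gamma^{l+1}r/2$ on $B_{\gamma^lr}$. For $0<|\zeta|<r$, choose $l$ with $\gamma^{l+1}r\le|\zeta|<\gamma^lr$. Then
$$|s(\zeta\mathbf e_1)|\ge c_l|\zeta|/2\ge\zeta^2.\tag{6}$$

*Step 2: an upper bound near a flat boundary.* We claim that there are $\gamma_1\in(0,1/2]$ and $N_1$ with the following property. Let $s$ be an $(\varepsilon,Y,\varphi)$-solution with $|s|,|\varphi|\le1$ and $\varepsilon\le1/N_1$. Suppose that $Y$ is a $(1/N_1)$-dense subset of $B_1\cap\{y_d<0\}$. Then $|s|\le\gamma_1^{\tau-1}$ on $B_{\gamma_1}$.

Indeed, a limit $s_\infty$ of violating functions as $N_1\to\infty$ vanishes on the lower half-ball and satisfies $|(\nabla^2)^\tau s_\infty|\le1$ on the upper one. Boundary regularity and the embedding $H^{2\tau}\subset C^\tau$ give $|s_\infty(y)|\le C_1\|y\|^\tau$ on $B_{1/2}$, where $C_1$ depends only on $d$. This is a contradiction if $\gamma_1$ was chosen with $C_1\gamma_1<1$.

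*Step 3: domains and designs.* For positive integers $N$ and $1/\delta$, and for $1/2<t\le1$, put
$$E_t=\{y\in\Gamma_N:\ y_d+\|y'\|_\infty/N\le1,\ y_d\le t\},\qquad X_t=E_t\cap\delta\Big(\mathbb Z^d+\frac{\mathbf e_d}{2N}\Big),\qquad z=-\frac{\delta\mathbf e_1}{4N^2}.$$
Both sets are symmetric in $y_1$. At lattice points, the slack in each of the two constraints involving $y'$ is an odd multiple of $\delta/(2N)$. Translation by $-z$ changes it by at most $\delta/(4N)$. Hence $X_t-z$ is also a uniform grid design of $E_t$, and its KRR weights at $0$ are those of $X_t$ at $z$. Let $\Lambda(t,\delta)$ be the sum of their absolute values.

Fix $r$ as in Step 1, small enough that $|\sinh y_1-y_1|\le\gamma r/8$ on $B_r$. Fix an odd $g_0\in C_c^\infty$ equal to $\sinh y_1$ on $B_{2r}$, so that $Lg_0=0$ there. As $N\to\infty$, every weak limit point $F$ of $\Pi_{E_1}g_0$ is odd and has $LF$ supported on the axis, so $F=0$ by removability. Thus $\|\Pi_{E_1}g_0\|_H^2=\langle\Pi_{E_1}g_0,g_0\rangle_H\to0$.

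Fix $N\ge N_0$ so large that $\|\Pi_{E_1}g_0\|_H\le\gamma r/8$ and that $N/N_1$ exceeds the dimensional constant $C_d$ of Step 5. Since $E_t\subset E_1$,
$$|(1-\Pi_{E_t})g_0-y_1|\le\gamma r/4\quad\text{on }B_r.\tag{7}$$
Finally, the cap $E_1\cap\{y_d\ge t_0\}$ shrinks to the interior point $\mathbf e_d$ of $\Gamma_N$ as $t_0\to1$. Fix $t_0\in(1/2,1)$ and $0<r_1\le1/N_1$ so that the $r_1$-neighborhood of this cap lies in $\Gamma_N$.

*Step 4: distant data influence the vertex.* Take irrational $t_1<t_2$ in $(t_0,1)$, and write $\Pi=\Pi_{E_{t_1}}$. Let $W\subset E_{t_2}\setminus E_{t_1}$ be an open ball centered on the axis. We claim that the functions $(1-\Pi)(\Phi*\varphi)$ with $\varphi\in C_c^\infty(W)$ approximate $(1-\Pi)g_0$ uniformly on $\overline B_r$.

Suppose that a finite signed measure $\mu$ on $\overline B_r$ annihilates them all, and put $F=(1-\Pi)(\Phi*\mu)$. By self-adjointness, $\int\varphi F=0$ for all such $\varphi$, so $F=0$ on $W$. The complement of the compact star-shaped set $E_{t_1}\cup\overline B_r$ is connected and contains $W$. On this complement $LF=0$, so $F=0$ by analyticity. As $F$ also vanishes on $E_{t_1}$, it is supported in $\overline B_r$. Hence $\int(1-\Pi)g_0\,d\mu=\langle g_0,F\rangle_H$, a multiple of $\int FLg_0$, is zero. The Hahn–Banach theorem proves the claim.

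Taking odd parts and using (7), we obtain an odd $g_1=\Phi*\varphi$ with $|(1-\Pi)g_1-y_1|\le3\gamma r/8$ on $B_r$. As $\delta\to0$, the set $X_t$ becomes dense in $E_t$. Since $\Pi_{E_{t_2}}g_1=g_1$, it follows that
$$s=(\Pi_{X_{t_2}}-\Pi_{X_{t_1}})g_1\longrightarrow(1-\Pi)g_1\quad\text{in }H.$$
The function $s$ is odd and vanishes on $X_{t_2}\cap B_r=X_{t_1}\cap B_r$. So (6) gives $|s(z)|\ge\|z\|^2$ for small $\delta$.

*Step 5: large weights.* As $t$ goes from $t_1$ to $t_2$, the design $X_t$ gains at most $1/\delta$ horizontal layers. By telescoping, two consecutive designs $X^-\subset X^+$ satisfy
$$|(\Pi_{X^+}R)(z)|\ge\delta\|z\|^2=\frac{\delta^3}{16N^4},\qquad\text{where }R=(1-\Pi_{X^-})g_1.\tag{8}$$
The function $R$ vanishes on $X^-$ and is bounded by $\|g_1\|_H$. Apart from point masses on $X^-$, $LR$ is a fixed multiple of $\varphi$.

Let $w\in X^+\setminus X^-$. The set $X^-$ lies in $\{y_d<w_d\}$. It contains every lattice point $y$ within $r_1$ of $w$ that satisfies $y_d<w_d-\|y'-w'\|_\infty/N$. Rescale any ball about $w$ of radius between $N\delta$ and $r_1$ to $B_1$. The points of $X^-$ in it then form a $(C_d/N)$-dense subset of the lower half-ball, where $C_d$ depends only on $d$. We may therefore iterate Step 2 from radius $r_1$ down to radius $N\delta$, which gives $|R(w)|\le C\delta^{\tau-1}$.

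By (8), whenever $X_t=X^+$ and $\delta$ is small,
$$\Lambda(t,\delta)\ge\delta^{4-\tau}/C\ge\delta^{-q-1}.$$
The layer heights are rational, so these values of $t$ include a closed subinterval of $[t_1,t_2]$ with distinct irrational endpoints. Repeat Steps 4 and 5 in that subinterval with a spacing less than half as large, and continue. The nested intervals have a common point $t$, and $\Lambda(t,\delta)\ge\delta^{-q-1}$ along a sequence $\delta\to0$.

Take $\mathscr X=E_t$ with the designs $X_t-z$. Sums of disjoint smooth bumps take the values $\delta^q\operatorname{sign}u_j(0)$ at the design points and have bounded $C^q$ norms. So the functionals $g\mapsto\hat g(0)$ have norms at least $1/(C\delta)$ on the Banach space $C_b^q(\mathbb R^d)$. By the uniform boundedness principle, $\hat g(0)$ is unbounded for some $g$ in this space. The objective $f(\theta,x)=(\theta-g(x))^2$ with $\Theta=\mathbb R$ has $\Delta(0)=(\hat g(0)-g(0))^2$, which proves the theorem. □

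## 5 CONCLUSIONS

The KRR rate of Luo et al. (2024) follows from univariate extrapolation at a point of largest error, with no appeal to a sampling inequality or to multivariate polynomial reproduction. One projection in Fourier space extends it to the whole range $\nu\le q-1$ at every interior covariate. At boundary covariates the rate holds under the Sobolev regularity implicit in the original proof, and it is false in general without further assumptions. Our counterexample is high-dimensional, and we do not determine whether the boundary assumption can be dropped in low dimensions or on boxes.

## REFERENCES

Agmon, S. 1965. *Lectures on elliptic boundary value problems*. Van Nostrand.

Avellaneda, M. and F.-H. Lin. 1987. "Compactness methods in the theory of homogenization". *Communications on Pure and Applied Mathematics* 40(6):803–847.

Bejancu, A. 1999. "Local accuracy for radial basis function interpolation on finite uniform grids". *Journal of Approximation Theory* 99(2):242–257.

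Bejancu, A. 2020. "Uniformly bounded Lebesgue constants for scaled cardinal interpolation with Matérn kernels". *arXiv preprint arXiv:2009.00711*.

Ehring, T., M.-P. Vogel, and B. Haasdonk. 2025. "Escaping the native space of Sobolev kernels by interpolation". *arXiv preprint arXiv:2512.07262*.

Hong, L. J. and G. Jiang. 2019. "Offline simulation online application: A new framework of simulation-based decision making". *Asia-Pacific Journal of Operational Research* 36(6):1940015.

Lin, N., H. Luo, and L. J. Hong. 2025. "Contextual strongly convex simulation optimization: Optimize then predict with inexact solutions". *arXiv preprint arXiv:2512.06270*.

Luo, H., Z. Liang, and L. J. Hong. 2024. "Reliable online decision making with covariates". In *Proceedings of the 2024 Winter Simulation Conference*.

Madych, W. R. and S. A. Nelson. 1990. "Polyharmonic cardinal splines". *Journal of Approximation Theory* 60(2):141–156.

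Maz'ya, V. G. and J. Rossmann. 1992. "On the Agmon–Miranda maximum principle for solutions of strongly elliptic equations in domains of $\mathbb R^n$ with conical points". *Annals of Global Analysis and Geometry* 10:125–150.

Narcowich, F. J., J. D. Ward, and H. Wendland. 2005. "Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting". *Mathematics of Computation* 74:743–763.

Narcowich, F. J., J. D. Ward, and H. Wendland. 2006. "Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions". *Constructive Approximation* 24:175–186.

Wendland, H. 2004. *Scattered data approximation*. Cambridge University Press.

Wendland, H. and C. Rieger. 2005. "Approximate interpolation with applications to selecting smoothing parameters". *Numerische Mathematik* 101:729–748.

Wu, Z. and R. Schaback. 1993. "Local error estimates for radial basis function interpolation of scattered data". *IMA Journal of Numerical Analysis* 13(1):13–27.
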